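# EXISTENCE OF BEST BREGMAN APPROXIMATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Legendre function on a real Banach space and let $U$ be the interior of its domain. Best Bregman approximation is shown to obey a dichotomy. If the space has the Radon–Nikodým property and $f$ is totally convex on a dense subset of $U$, then every closed set meeting the domain contains best approximations to a dense set of points of $U$. Otherwise, some closed set that meets $U$ without containing it provides a best approximation to no outside point. Every infinite-dimensional reflexive space carries a Legendre function of the second kind.

## 1. Problem statement

Let $\mathcal X\neq\{0\}$ be a real Banach space, reflexive or not. Fix a lower semicontinuous (l.s.c.) convex function $f\colon\mathcal X\to\,]-\infty,+\infty]$ that is Gâteaux differentiable on the nonempty set $U=\operatorname{int}\operatorname{dom}f$. We assume that $f$ is Legendre in the sense of [1, Def. 5.2]. Thus $\partial f$ and $(\partial f)^{-1}$ are locally bounded on their domains, $\partial f$ is at most single-valued, and $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$. Its Bregman distance is

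$$D(z,x)=f(z)-f(x)-\langle z-x,\nabla f(x)\rangle\qquad(z\in\mathcal X,\ x\in U).\tag{1.1}$$

Call a set $C\subset\mathcal X$ *admissible* if it is closed and meets $\operatorname{dom}f$. Given such a set and $x\in U$, consider the problem

$$\text{minimize }D(z,x)\text{ over }z\in C.\tag{1.2}$$

Its solutions are the *$D$-nearest points* to $x$ in $C$. Let $W_C$ be the set of $x\in U$ for which (1.2) is well posed, that is, has a solution to which all minimizing sequences converge strongly. At the other extreme, an admissible set $C$ is *$D$-antiproximinal* if $U\not\subset C$ and (1.2) has no solution for any $x\in U\smallsetminus C$.

When $\mathcal X$ is reflexive and $C$ is convex and meets $U$, problem (1.2) is always solvable [1, Cor. 7.9]. Bauschke and Combettes [2] constructed the solution under further hypotheses. They also gave an example, due to Vanderwerff, in which

$$T=\{x\in U\mid \text{every sequence with }D(z_n,x)\to0\text{ converges strongly to }x\}\tag{1.3}$$

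is not all of $U$. Since $D(\cdot,x)$ is convex, $T$ is the set of points at which $f$ is totally convex [6, 16]. This paper asks what remains of solvability without reflexivity and convexity. The answer depends on $T$ and on the Radon–Nikodým property (RNP). Theorem 4.2 states that the following are equivalent:

(i) $\mathcal X$ has the RNP and $T$ is dense in $U$.

(ii) $W_C$ is dense in $U$ for every admissible set $C$.

(iii) There is no $D$-antiproximinal set.

For the norm distance, the theorems of Lau [11] and Konjagin [10] show that every nonempty closed set has nearest points to a dense set of points exactly when the space is reflexive and Kadec–Klee. Borwein and Fitzpatrick [4] found a reflexive space without the Kadec–Klee property in which nearest points are nevertheless dense in the boundary of every closed set. The metric versions of (ii) and (iii) are therefore not equivalent. Whether such boundary density holds in every reflexive space is asked in [5, Question 1]. For Bregman distances, nonconvex sets were studied in [3, 12], mainly in connection with the convexity of Chebyshev sets.

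Besides the equivalence above, we prove that $D$-nearest points are dense in $U\cap\operatorname{bd}C$ for every closed set $C$ exactly when $\mathcal X$ has the RNP and $f$ has the Kadec property on $U$ (Theorem 4.4). We also construct, on every infinite-dimensional reflexive space, a Legendre function for which $T$ is nowhere dense (Theorem 5.1). So the Bregman form of the question in [5] has a negative answer, and $D$-nearest points can be absent altogether. No claim is made about the metric question.

The implication (i)$\Rightarrow$(ii) rests on Stegall's variational principle [17] and on the passage to the dual variable used in [3]. Most of the work goes into the converse, which must produce a $D$-antiproximinal set for an arbitrary prescribed $f$ when the RNP fails. Section 2 gathers the tools and Section 3 carries out that construction. The characterizations are proved in Section 4. Section 5 treats reflexive spaces, convex sets, and minimization in the second argument of $D$.

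Below, $B(x,r)$ is the closed ball of radius $r>0$, $\iota_C$ is the indicator function of $C$, $f^*$ is the conjugate of $f$, and $\rightharpoonup$ denotes weak convergence. A minimizer is *strong* if every minimizing sequence converges to it in norm. A *slice* of a set is a nonempty intersection of that set with an open half-space.

## 2. Preliminaries

**2.1. Linear perturbations.** We use the following standard facts [15]. The function $f$ is locally Lipschitz on $U$. Its gradient is norm-to-weak\* continuous, and it is norm continuous if $f$ is Fréchet differentiable on $U$. The Brøndsted–Rockafellar theorem says that if $g$ is proper, l.s.c. and convex, $(g-x^*)(z)\le\inf(g-x^*)+\eta$, and $\varepsilon>0$, then there are $z'$ and $u^*\in\partial g(z')$ with $\|z'-z\|\le\eta/\varepsilon$ and $\|u^*-x^*\|\le\varepsilon$.

Define the open convex set

$$\Omega=\{x^*\in\mathcal X^*\mid f-x^*\ge a\|\cdot\|-b\text{ for some }a>0\text{ and }b\in\mathbb R\}.$$

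**Lemma 2.1.**

(i) $\nabla f(U)\subset\Omega$.

(ii) *A point $z$ minimizes $f-x^*$ if and only if $z\in U$ and $\nabla f(z)=x^*$. Moreover, $\nabla f$ is injective, and $D(z,x)>0$ whenever $z\ne x$.*

*Proof.* (i): Fix $x\in U$. There are $\varepsilon,R>0$ such that $(\partial f)^{-1}$ maps $B(\nabla f(x),\varepsilon)$ into $B(x,R)$. For $z\in\operatorname{dom}f$, the Brøndsted–Rockafellar theorem with $\eta=D(z,x)$ gives $\|z-x\|\le R+D(z,x)/\varepsilon$.

(ii): At a point of $\operatorname{dom}f\smallsetminus U$, some nonzero functional supports $\operatorname{dom}f$. Adding it to a subgradient would give a second subgradient. Hence $\operatorname{dom}\partial f=U$, and the assertions follow from strict convexity on $U$. $\square$

For a set $A$ meeting $\operatorname{dom}f$, $x^*\in\Omega$, and $\delta\ge0$, put

$$m_A(x^*)=\inf_A(f-x^*),\qquad M_A(x^*,\delta)=\{z\in A\mid(f-x^*)(z)\le m_A(x^*)+\delta\}.$$

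For admissible $C$, let $G_C$ be the set of $x^*\in\Omega$ such that $f-x^*$ has a strong minimizer over $C$. By Lemma 2.1,

$$W_C=(\nabla f)^{-1}(G_C),\qquad T=W_{\mathcal X},\qquad\nabla f(T)=G_{\mathcal X}.\tag{2.1}$$

**Lemma 2.2.** *Let $A$ meet $\operatorname{dom}f$ and let $x^*\in\Omega$. There is $R>0$ such that, for all $u^*$ near $x^*$ and all $\delta\in[0,1]$,*

$$\begin{gathered}|m_A(u^*)-m_A(x^*)|\le R\|u^*-x^*\|,\\ M_A(u^*,\delta)\subset B(0,R)\cap M_A\big(x^*,\delta+2R\|u^*-x^*\|\big).\end{gathered}\tag{2.2}$$

*Furthermore, $G_C$ is a $G_\delta$ set for every admissible $C$.*

*Proof.* If $f-x^*\ge a\|\cdot\|-b$ and $\|u^*-x^*\|\le a/2$, then $f-u^*\ge a\|\cdot\|/2-b$. Evaluation at a fixed point of $A\cap\operatorname{dom}f$ bounds $m_A(u^*)$ from above. So the sets $M_A(u^*,1)$ all lie in one ball $B(0,R)$. On that ball $|u^*-x^*|\le R\|u^*-x^*\|$, which gives (2.2).

By (2.2), the set of $x^*\in\Omega$ with $\operatorname{diam}M_C(x^*,\delta)<1/k$ for some $\delta>0$ is open. By completeness, the intersection of these sets over $k\geq1$ is $G_C$. $\square$

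**Proposition 2.3.** *Suppose that $G_{\mathcal X}$ is dense in $\Omega$. Then:*

(i) $\inf_{z\in T}D(z,x)=0$ *for every $x\in U$.*

(ii) $U\subset\overline{\operatorname{conv}}\,T$.

(iii) *If $C$ is admissible and $G_C$ is dense in $\Omega$, then $W_C\cap T$ is dense in $T$.*

*Proof.* Given $x^*\in\Omega$, (2.1) provides $z_n\in T$ with $\nabla f(z_n)\to x^*$. This sequence is bounded by Lemma 2.2. For $x\in U$,

$$0\le D(z_n,x)\le D(z_n,x)+D(x,z_n)=\langle z_n-x,\nabla f(z_n)-\nabla f(x)\rangle.\tag{2.3}$$

(i): Take $x^*=\nabla f(x)$.

(ii): Given $u^*\in\mathcal X^*$, take $x^*=\nabla f(x)+tu^*$ with $t>0$ small. Then (2.3) gives $\varliminf\langle z_n-x,u^*\rangle\ge0$. Hence no functional separates $x$ strictly from $T$.

(iii): By Baire's theorem $G_{\mathcal X}\cap G_C$ is dense in $\Omega$. The points $z_n$ in (i) can thus be chosen in $W_C\cap T$, and they converge to $x$ if $x\in T$. $\square$

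**2.2. The Kadec property.**

**Definition 2.4.** The function $f$ is *Kadec* at $c\in U$ if every net with $z_\lambda\rightharpoonup c$ and $f(z_\lambda)\to f(c)$ converges strongly to $c$.

Total convexity at $c$ implies this property. In reflexive spaces the two coincide, by [2, Prop. 2.2(ii)].

**Lemma 2.5.** *The function $f$ is Kadec at $c\in U$ if and only if, for every $\varepsilon>0$, there are $x^*\in\Omega$ and $\lambda\in\mathbb R$ with*

$$c\in\{f-x^*<\lambda\}\subset B(c,\varepsilon).\tag{2.4}$$

*Proof.* Sufficiency is immediate. For necessity, let $\varepsilon<1$ and give $\mathcal X\times\mathbb R$ the maximum norm. By Lemma 2.1, the closed convex set $K=\{(z,s)\mid D(z,c)\le s\le1\}$ is bounded and has $(c,0)$ as an extreme point. The identity map of $K$ is weak-to-norm continuous at $(c,0)$. A theorem of Lin, Lin, and Troyanski [13] states that such a point lies in slices of arbitrarily small diameter.

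Choose a slice $\{(z,s)\in K\mid\sigma s-\langle z-c,u^*\rangle<\gamma\}$ of diameter less than $\varepsilon$, with $\gamma>0$. It omits $(c,1)$, so $\sigma>0$, and we normalize $\sigma=1$. The convex set

$$\{(z,s)\mid D(z,c)\le s<\gamma+\langle z-c,u^*\rangle\}$$

contains $(c,0)$ and no point with $s=1$, so it equals this slice. Thus (2.4) holds with $x^*=\nabla f(c)+u^*$ and a suitable $\lambda$. Finally $x^*\in\Omega$, because an l.s.c. convex function with a nonempty bounded strict sublevel set grows at least linearly. $\square$

**2.3. The Radon–Nikodým property.** A Banach space has the RNP if and only if each of its nonempty bounded closed convex subsets has slices of arbitrarily small diameter. Reflexive spaces and $\ell^1$ have it, while $c_0$ and $L^1[0,1]$ do not [8].

**Theorem 2.6** (Stegall [17]; see [15, Chap. 5] for this form)**.** *Let $\mathcal Y$ have the RNP, and let $g\colon\mathcal Y\to\,]-\infty,+\infty]$ be proper and l.s.c. with $g\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$. Then $g-y^*$ has a strong minimizer for some $y^*\in\mathcal Y^*$ of arbitrarily small norm.*

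In particular, if $\mathcal X$ has the RNP, then $G_C$ is dense in $\Omega$ for every admissible $C$. When the RNP fails we use the following configuration, which is due to Huff and Morris [9]. A proof is included for completeness.

**Lemma 2.7.** *If $\mathcal X$ fails the RNP, there are nonempty finite sets $(A_n)_{n\in\mathbb N}$ with bounded union, and $\delta>0$, such that $A_n\subset\operatorname{conv}A_{n+1}$ for all $n$ and $\operatorname{dist}(A_m,A_n)\ge\delta$ for $m\ne n$.*

*Proof.* Take $\delta>0$ and a nonempty bounded closed convex set $K$ whose slices all have diameter greater than $8\delta$.

Suppose that $K=\overline{\operatorname{conv}}(L\cup M)$, where $L$ is closed and convex and $M$ is convex of diameter at most $6\delta$. We claim that $L=K$. We may assume $M\ne\varnothing$, and $L\ne\varnothing$ since $\operatorname{diam}K>8\delta$. If $L\neq K$, choose $x^*$ with $\gamma=\sup_Kx^*-\sup_Lx^*>0$. A point $\lambda l+(1-\lambda)m$, with $l\in L$ and $m\in M$, can lie in the slice where $x^*>\sup_Kx^*-\theta\gamma$ only if $\lambda<\theta$. That slice therefore has diameter at most $6\delta+2\theta\operatorname{diam}K$, which is impossible for small $\theta>0$.

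Let $F$ be finite. Discarding the sets $K\cap B(a,3\delta)$, $a\in F$, one at a time gives

$$K=\overline{\operatorname{conv}}\big(K\smallsetminus(F+B(0,3\delta))\big).$$

We can thus choose recursively nonempty finite sets $F_n\subset K$, at mutual distances at least $3\delta$, and finite sets $R_n\subset B(0,2^{-n-1}\delta)$ with $F_n\subset\operatorname{conv}F_{n+1}+R_n$. Put $A_0=F_0$ and $A_n=F_n+R_0+\dots+R_{n-1}$. $\square$

## 3. $D$-antiproximinal sets à la Huff and Morris

Throughout this section $\mathcal X$ fails the RNP. Huff and Morris [9] used this to build a bounded closed set on which no nonzero functional attains its minimum. Their construction exploits the fact that a linear functional is no larger at some point of $A_{n+1}$ than at a given point of $A_n$. For $f-x^*$, convexity works in the wrong direction.

We overcome this by sliding the sets $A_n$ along a vector $e$ onto level sets of a linear perturbation of $f$. That handles a bounded set of functionals in a half-space determined by $e$. All directions are then treated at successively smaller scales.

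**Proposition 3.1.** *Let $V\subset U$ be a closed ball with center $p$ on which $f$ is Lipschitz. Let $\|e\|=1$, $\alpha>0$, and $\rho\ge0$. There is a nonempty locally finite family $\mathcal G$ of closed balls contained in $V$ with the following property. If*

$$\|x^*\|\le\rho\quad\text{and}\quad\langle e,\nabla f(p)-x^*\rangle\ge\alpha,\tag{3.1}$$

*then for every $B\in\mathcal G$ there is $B'\in\mathcal G$ with $\sup_{B'}(f-x^*)<\inf_B(f-x^*)$.*

*Proof.* Choose $u^*$ with $\langle e,\nabla f(p)-u^*\rangle=\alpha$ and set $g=f-u^*-(f-u^*)(p)$. By weak\* continuity of $\nabla f$, there is $r>0$ such that $B(p,3r)\subset V$ and $\langle e,\nabla g\rangle>0$ on $B(p,3r)$. Then $g(p-re)<0<g(p+re)$. Put $\beta=g(p+re)/2$ and choose $s\in\,]0,r]$ such that

$$\|a\|\le s\quad\Rightarrow\quad g(p+a-re)<0\ \text{ and }\ g(p+a+re)>\beta.$$

Rescale the sets $A_n$ of Lemma 2.7 so that they lie in $B(0,s)$. For each $a\in A_n$ there is a unique $\tau_n(a)\in[-r,r]$ such that

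$$z_n(a)=p+a+\tau_n(a)e\quad\text{satisfies}\quad g(z_n(a))=2^{-n}\beta.\tag{3.2}$$

Write $a\in A_n$ as a convex combination $\sum_i\lambda_ia_i$ of points of $A_{n+1}$, and set $\tau=\sum_i\lambda_i\tau_{n+1}(a_i)$. Convexity gives $g(p+a+\tau e)\le2^{-n-1}\beta<g(z_n(a))$, so $\tau<\tau_n(a)$.

Let $x^*$ satisfy (3.1) and put $h=f-x^*$. Then $h$ differs from $g+u^*-x^*$ by a constant, and $\langle e,u^*-x^*\rangle\ge0$. Hence

$$\sum_i\lambda_ih(z_{n+1}(a_i))-h(z_n(a))=-2^{-n-1}\beta+(\tau-\tau_n(a))\langle e,u^*-x^*\rangle\le-2^{-n-1}\beta.$$

For some $i$ we therefore have

$$h(z_{n+1}(a_i))\le h(z_n(a))-2^{-n-1}\beta.\tag{3.3}$$

Let $L>0$ be a Lipschitz constant of $f$ on $V$ and put $r_n=\min\{r,2^{-n-3}\beta/(L+\rho)\}$. Let $\mathcal G$ consist of the balls $B(z_n(a),r_n)$, for $n\in\mathbb N$ and $a\in A_n$. They lie in $V$. On each of them, $h$ differs from its value at the center by at most $2^{-n-3}\beta$. So (3.3) gives the required inequality.

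If $\mathcal G$ were not locally finite, some sequence $z_{n_j}(a_j)$ with $n_j$ strictly increasing would converge, since each $A_n$ is finite and $r_n\to0$. Along a subsequence $\tau_{n_j}(a_j)$ would converge, and hence so would $a_j\in A_{n_j}$. This contradicts the separation of the sets $A_n$. $\square$

**Theorem 3.2.** *If $\mathcal X$ fails the RNP, every nonempty open subset of $U$ contains a nonempty bounded closed set $C$ such that, for all $c\in C$ and $x^*\in\mathcal X^*$,*

$$c\text{ minimizes }f-x^*\text{ over }C\quad\Rightarrow\quad x^*=\nabla f(c).\tag{3.4}$$

*This set is $D$-antiproximinal.*

*Proof.* In the given open set, take a closed ball $V_0$ on which $f$ has a Lipschitz constant $L\ge1$. Let $(\alpha_k)_{k\in\mathbb N}$ list the numbers $1,1/2,1/3,\dots$, each infinitely often. Put $\theta_k=\alpha_k/(L+k)\le1$.

We define locally finite families $\mathcal B_k$ of closed balls, starting with $\mathcal B_0=\{V_0\}$. For $V=B(v,2t)\in\mathcal B_k$, set

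$$E_V=\{e\in\mathcal X\mid\|e\|=1,\ \langle e,\nabla f(v)-\nabla f(v-te)\rangle\le\alpha_k\}.\tag{3.5}$$

If $E_V\ne\varnothing$, let $N_V$ be a maximal subset of $E_V$ whose points are at mutual distances at least $\theta_k$. Otherwise let $N_V$ consist of one arbitrary unit vector. The balls

$$V_e=B(v-te,\theta_kt/3),\qquad e\in N_V,$$

lie in $V$ and are at mutual distances at least $\theta_kt/3$. Apply Proposition 3.1 to $V_e$, with direction $e$, $\alpha=\alpha_k$, and $\rho=k$, and call the resulting family $\mathcal G_{V,e}$. Let $\mathcal B_{k+1}$ be the union of these families over all $V\in\mathcal B_k$ and $e\in N_V$. It is locally finite, because $\mathcal B_k$, each family $(V_e)_{e\in N_V}$, and each $\mathcal G_{V,e}$ are locally finite. Hence

$$C=\bigcap_{k\in\mathbb N}\ \bigcup_{V\in\mathcal B_k}V$$

is closed. Every ball of $\mathcal B_k$ contains a ball of $\mathcal B_{k+1}$, and radii shrink by a factor of at least $6$ at each step. By completeness, every ball of every $\mathcal B_k$ meets $C$.

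Suppose that $c$ minimizes $h=f-x^*$ over $C$ and that $\nabla h(c)\ne0$. Choose a unit vector $e_0$ and $\alpha\in\{1,1/2,\dots\}$ with $\langle e_0,\nabla h(c)\rangle\ge5\alpha$. Next choose $k\ge\|x^*\|$ with $\alpha_k=\alpha$, so large that

$$|\langle e_0,\nabla f(w)-\nabla f(c)\rangle|\le\alpha/2\tag{3.6}$$

whenever $w$ and $c$ lie in a common ball of $\mathcal B_k$. There are $V=B(v,2t)\in\mathcal B_k$, $e\in N_V$, and $B\in\mathcal G_{V,e}$ with $c\in B$.

By (3.6), $e_0\in E_V$ and $h(v-te_0)\le h(v)-4\alpha t$. In particular $N_V\subset E_V$, and some $e_1\in N_V$ satisfies $\|e_1-e_0\|<\theta_k$. Pick $c_1\in C\cap V_{e_1}$. Since $h$ is $(L+k)$-Lipschitz on $V_0$,

$$h(v-te)\le h(c)+\frac{\alpha t}3\le h(c_1)+\frac{\alpha t}3\le h(v-te_0)+\frac{5\alpha t}3\le h(v)-2\alpha t.$$

Convexity now gives $\langle e,\nabla h(v)\rangle\ge2\alpha$, and (3.5) gives $\langle e,\nabla h(v-te)\rangle\ge\alpha$. Thus (3.1) holds for the family $\mathcal G_{V,e}$, so $h<h(c)$ on some ball $B'\in\mathcal G_{V,e}$. As $B'$ meets $C$, this is a contradiction, and (3.4) follows.

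Finally, $U\not\subset C$ because $C\subset V_0$. If $c$ is $D$-nearest to $x\in U$, then (3.4) gives $\nabla f(x)=\nabla f(c)$, and so $x=c\in C$. $\square$

## 4. Main result

In spaces with the RNP, the $D$-antiproximinal sets can be listed explicitly.

**Proposition 4.1.** *Suppose that $\mathcal X$ has the RNP, and let $C$ be admissible with $U\not\subset C$. The following are equivalent:*

(i) $T\subset C$.

(ii) $\inf_{z\in C}D(z,x)=0$ *for every $x\in U$.*

(iii) *$C$ is $D$-antiproximinal.*

*Proof.* By Theorem 2.6, all parts of Proposition 2.3 apply. Its part (i) gives (i)$\Rightarrow$(ii), and Lemma 2.1(ii) gives (ii)$\Rightarrow$(iii). If $T$ meets the open set $U\smallsetminus C$, then so does $W_C$ by Proposition 2.3(iii). Hence (iii)$\Rightarrow$(i). $\square$

**Theorem 4.2.** *For a Legendre function $f$ on a real Banach space $\mathcal X$, the following are equivalent:*

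(i) *$\mathcal X$ has the RNP and $T$ is dense in $U$.*

(ii) *$W_C$ is dense in $U$ for every admissible set $C$.*

(iii) *There is no $D$-antiproximinal set.*

*If these hold and $f$ is Fréchet differentiable on $U$, then every $W_C$ is a dense $G_\delta$ subset of $U$.*

*Proof.* (i)$\Rightarrow$(ii): Combine Theorem 2.6 with Proposition 2.3(iii).

(ii)$\Rightarrow$(iii): The set $U\smallsetminus C$ is open, so it meets $W_C$ if it is nonempty.

(iii)$\Rightarrow$(i): By Theorem 3.2, $\mathcal X$ has the RNP. Then $T\ne\varnothing$ by (2.1) and Theorem 2.6, so $\overline T$ is admissible. If $U\not\subset\overline T$, Proposition 4.1 would make $\overline T$ a $D$-antiproximinal set.

The last assertion follows from (2.1), Lemma 2.2, and the norm continuity of $\nabla f$. $\square$

Bounded sets detect the RNP regardless of $T$.

**Corollary 4.3.** *If $U$ is unbounded, then $\mathcal X$ has the RNP if and only if no bounded set is $D$-antiproximinal.*

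*Proof.* If $\mathcal X$ has the RNP, every $D$-antiproximinal set contains $T$, which is unbounded by Proposition 2.3(ii). The converse is Theorem 3.2. $\square$

We turn to the location of the $D$-nearest points.

**Theorem 4.4.** *The following are equivalent:*

(i) *$\mathcal X$ has the RNP and $f$ is Kadec at every point of $U$.*

(ii) *For every closed set $C$, each point of $U\cap\operatorname{bd}C$ is a limit of points of $C$ that are $D$-nearest to points of $U\smallsetminus C$.*

*Proof.* (i)$\Rightarrow$(ii): Fix $c\in U\cap\operatorname{bd}C$, and let $\varepsilon>0$ be so small that $U\not\subset B(c,\varepsilon)$. Lemma 2.5 gives $x_0^*\in\Omega$ and $\lambda_0$ with

$$c\in S=\{f-x_0^*<\lambda_0\}\subset B(c,\varepsilon).$$

The open set $(S\cap U)\smallsetminus C$ contains a point $p$. The same lemma gives $x_1^*\in\Omega$ and $\lambda_1$ with $p\in\{f-x_1^*<\lambda_1\}\subset S\smallsetminus C$.

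For $t\in[0,1]$ put $(x_t^*,\lambda_t)=(1-t)(x_0^*,\lambda_0)+t(x_1^*,\lambda_1)$. There is $\kappa>0$ such that $(f-x_t^*)(p)\le\lambda_t-\kappa$ for all $t$. Also $f-x_t^*\ge\lambda_t$ outside $S$. The function $t\mapsto m_C(x_t^*)-\lambda_t$ is continuous, negative at $0$, and nonnegative at $1$. So it takes a value in $]-\kappa,0[$ at some $t$. For this $t$, the functional $x^*=x_t^*$ satisfies

$$(f-x^*)(p)<m_C(x^*)<m_{\mathcal X\smallsetminus S}(x^*).\tag{4.1}$$

By Lemma 2.2, (4.1) persists near $x_t^*$. By Theorem 2.6 and Baire's theorem, it therefore holds for some $x^*\in G_{\mathcal X}\cap G_C$. Write $x^*=\nabla f(x)$ with $x\in W_C$. Since $x$ minimizes $f-x^*$, the first inequality in (4.1) gives $x\notin C$. The second places the $D$-nearest point to $x$ in $S\subset B(c,\varepsilon)$.

(ii)$\Rightarrow$(i): The set of Theorem 3.2 has a boundary point in $U$, so $\mathcal X$ must have the RNP. Fix $c\in U$ and $\varepsilon>0$, and let

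$$C=\{c\}\cup\{z\mid\|z-c\|\ge\varepsilon\}.$$

Since $c$ is isolated in $C$, it is $D$-nearest to some $x\in U\smallsetminus C$. Put $d=D(c,x)>0$. If $D(z,x)<2d$, then $D((z+x)/2,x)<d$, so $(z+x)/2\notin C$. Both $x$ and $(z+x)/2$ then lie within $\varepsilon$ of $c$. Hence $c\in\{D(\cdot,x)<2d\}\subset B(c,3\varepsilon)$, and Lemma 2.5 applies. $\square$

The conditions of Theorem 4.4 are strictly stronger than those of Theorem 4.2.

**Example 4.5.** On $\ell^2$ let $q(x)=\sum_n2^{-n}x_n^2$. Set $f(x)=q(x)/(1-\|x\|^2)$ for $\|x\|<1$, and $f=+\infty$ elsewhere. This function is l.s.c., since it tends to $+\infty$ at each point of the unit sphere. The function $(x,s)\mapsto q(x)/s$ is convex for $s>0$, and strictly decreasing in $s$ when $x\ne0$. As $1-\|\cdot\|^2$ is strictly concave, $f$ is strictly convex on $U$. It is Fréchet differentiable on its bounded open domain, and is therefore Legendre.

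Suppose $D(z_n,x)\to0$. Then $z_n\rightharpoonup x$ and $f(z_n)\to f(x)$ by [2, Prop. 2.2(ii)], and hence $q(z_n)\to q(x)$. If $x\ne0$, it follows that $\|z_n\|\to\|x\|$, so $z_n\to x$. On the other hand, $e_n/2\rightharpoonup0$ and $f(e_n/2)\to0$ for the standard basis $(e_n)$. Thus $T=U\smallsetminus\{0\}$. Every $W_C$ is a dense $G_\delta$ subset of $U$, although $f$ is not Kadec at $0$.

## 5. Applications

**5.1. Best $D$-approximation in reflexive spaces.** In Vanderwerff's example [2, Example 2.5], total convexity is shown to fail at some point. It can in fact fail on a dense open set. Norms with few strongly exposed points go back to Lindenstrauss and Phelps [14]. The one below is also strictly convex and smooth.

**Theorem 5.1.** *Every infinite-dimensional reflexive space has an equivalent norm $|||\cdot|||$ such that $f=|||\cdot|||^2/2$ is Legendre and $T$ is nowhere dense. For this $f$, there is a closed nowhere dense cone $C$ that is $D$-antiproximinal and satisfies $\inf_{z\in C}D(z,x)=0$ for every $x\in\mathcal X$.*

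*Proof.* We may assume that $\|\cdot\|$ is locally uniformly convex and Gâteaux smooth [7, Chap. VII]. By reflexivity, the dual norm is strictly convex and Gâteaux smooth. Take a normalized basic sequence $(e_n)_{n\ge1}$, which is necessarily weakly null. Put $E_0=\mathcal X$ and $E_k=\overline{\operatorname{span}}\{e_n\mid n\ge k\}$ for $k\ge1$. Since $\bigcap_kE_k=\{0\}$, the subspace $\bigcup_kE_k^\perp$ is dense in $\mathcal X^*$.

Let $B_j$ be the unit ball of $E_j$ and write $\|x^*\|_j=\max_{B_j}x^*$. For $b,b^m\in B_j$, local uniform convexity gives

$$\langle b^m,x^*\rangle\to\langle b,x^*\rangle=\|x^*\|_j>0\quad\Rightarrow\quad b^m\to b.\tag{5.1}$$

The sets $K_k=\{\sum_{j\ge k}2^{-j}b_j\mid b_j\in B_j\}$ are convex, symmetric, and weakly compact, and $K_k$ is a neighborhood of $0$ in $E_k$. Thus $K_0$ is the unit ball of an equivalent norm $\nu$. Its dual norm $\sum_j2^{-j}\|\cdot\|_j$ is strictly convex, so $\nu$ is Gâteaux smooth.

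Put $\nu_k(x)=\min\nu(x+E_k)$. Let $O$ be the open set of points near which $\nu=\nu_k$ for some $k\ge1$. It is invariant under multiplication by nonzero scalars. We show that it is dense.

Call $x$ *flat* if there are $k\ge1$ and $x^*\in E_k^\perp\smallsetminus E_{k-1}^\perp$ such that

$$x=\sum_{j<k}2^{-j}b_j+w,\qquad b_j\in B_j,\qquad\langle b_j,x^*\rangle=\|x^*\|_j,\tag{5.2}$$

with $w$ in the interior of $K_k$ relative to $E_k$.

*Flat points belong to $O$.* In (5.2), $x^*$ supports $K_0$ at $x$ and vanishes on $E_k$, so $\nu_k(x)=\nu(x)=1$. By homogeneity, it suffices to show that if $z_m\to x$ and $\nu_k(z_m)=1$, then $z_m\in K_0$ for large $m$. Since $z_m\in K_0+E_k$, we can write $z_m=\sum_{j<k}2^{-j}b_j^m+w_m$ with $b_j^m\in B_j$ and $w_m\in E_k$. Applying $x^*$ shows that $\langle b_j^m,x^*\rangle\to\|x^*\|_j$ for each $j<k$. By (5.1), $b_j^m\to b_j$, and hence $w_m\to w$. For large $m$ we get $w_m\in K_k$, and so $z_m\in K_0$.

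*Flat points are dense in the unit sphere of $\nu$.* Let $\nu(x)=1$ and let $x^*\ne0$ support $K_0$ at $x$. Then $x=\sum_j2^{-j}b_j$ with $b_j\in B_j$ and $\langle b_j,x^*\rangle=\|x^*\|_j$ for all $j$.

If $x^*$ vanishes on some $E_k$, take the least such $k$. Multiplying the terms with $j\ge k$ by a number slightly less than $1$ gives a flat point near $x$.

Otherwise, choose nonzero $x_m^*\in\bigcup_kE_k^\perp$ converging to $x^*$. Take $b_j^m\in B_j$ with $\langle b_j^m,x_m^*\rangle=\|x_m^*\|_j$, choosing $b_j^m=0$ when this value is zero. The points $\sum_j2^{-j}b_j^m$ are flat. By (5.1), $b_j^m\to b_j$ for every $j$, so these points converge to $x$. This proves that $O$ is dense.

Now choose unit functionals $(u_n^*)_{n\ge1}$ separating the points of the separable space $E_1$, and define

$$|||x|||^2=\nu(x)^2+\operatorname{dist}(x,E_1)^2+\sum_{n\ge1}2^{-n}\langle x,u_n^*\rangle^2.\tag{5.3}$$

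The quotient $\mathcal X/E_1$ is strictly convex and smooth, because its dual $E_1^\perp$ is smooth and strictly convex. Hence $f=|||\cdot|||^2/2$ is Gâteaux differentiable. If $f$ is affine on a segment $[x,y]$, the second term of (5.3) forces $x-y\in E_1$, and the third then forces $x=y$. So $f$ is strictly convex. Both $\partial f$ and its inverse are bounded on bounded sets, and $f$ is Legendre.

Let $x\in O$ and let $t>0$ be small. For large $n$, the first two terms of (5.3) take the same values at $x+te_n$ as at $x$. The third term is weakly sequentially continuous. Since $e_n\rightharpoonup0$, we obtain $D(x+te_n,x)\to0$, so $x\notin T$. Proposition 4.1, applied to $C=\mathcal X\smallsetminus O$, finishes the proof. $\square$

**5.2. Best $D$-approximation from convex sets.** For convex sets, total convexity on all of $U$ removes the need for the RNP.

**Corollary 5.2.** *Let $\mathcal X$ be any real Banach space and suppose that $T=U$. If $C$ is closed, convex, and meets $U$, then $W_C$ is dense in $U$.*

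*Proof.* By the Brøndsted–Rockafellar theorem, $\Omega\cap\operatorname{ran}\partial(f+\iota_C)$ is dense in $\Omega$. Let $x^*\in\Omega\cap\partial(f+\iota_C)(c)$. Since $f$ is continuous at a point of $C$, the sum rule gives $c\in U$ and $x^*-\nabla f(c)\in\partial\iota_C(c)$. Consequently,

$$(f-x^*)(z)\ge(f-x^*)(c)+D(z,c)\qquad(z\in C).$$

As $c\in T$, we get $x^*\in G_C$. Thus $G_C$ is dense in $\Omega$, and so is $G_{\mathcal X}$ by the case $C=\mathcal X$. Apply Proposition 2.3(iii). $\square$

By contrast, James's theorem provides in every nonreflexive space a closed hyperplane containing no metric nearest point to any outside point.

**Example 5.3.** Let $\mu$ be a probability measure. On $\mathcal X=L^1(\mu)$ set

$$N(x)=\int\sqrt{1+x^2}\,d\mu,\qquad f=N^2/2.$$

Then $f$ is continuous, Gâteaux differentiable, strictly convex, and at least $\|\cdot\|^2/2$. Hence it is Legendre. If $d$ denotes the Bregman distance of $s\mapsto\sqrt{1+s^2}$, then

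$$D(z,x)=\tfrac12\big(N(z)-N(x)\big)^2+N(x)\int d(z,x)\,d\mu.$$

If $D(z_n,x)\to0$, then $N(z_n)\to N(x)$, and every subsequence has a further subsequence converging to $x$ almost everywhere. The generalized dominated convergence theorem gives $z_n\to x$. Thus $T=\mathcal X$.

For Lebesgue measure on $[0,1]$, $W_C$ is dense for every nonempty closed convex set $C$, yet some bounded closed set is $D$-antiproximinal. For $\mu(\{n\})=2^{-n}$, $n\ge1$, the space is isometric to $\ell^1$, and $W_C$ is dense for every nonempty closed set $C$.

**Remark 5.4.** Without Fréchet differentiability, "dense" cannot in general be replaced by "residual" in Theorem 4.2. In the atomic case of Example 5.3, consider the closed set $C=\{c_n\mid n\ge1\}$, where $c_n=(2^n+4)1_{\{n\}}$. We have $f(c_n)\ge2+6\cdot2^{-n}$, $f(c_n)\to2$, and

$$\langle c_n,\nabla f(x)\rangle=(1+4\cdot2^{-n})\,N(x)\,\frac{x(n)}{\sqrt{1+x(n)^2}}.$$

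If $N(x)<3/2$, then $f(c_n)-\langle c_n,\nabla f(x)\rangle>2-N(x)$ for all $n$. If also $\sup_nx(n)=+\infty$, the infimum of these numbers is $2-N(x)$. So (1.2) has no solution on a dense $G_\delta$ subset of the nonempty open set $\{N<3/2\}$.

**5.3. Best $D$-approximation in the second argument.** When the arguments of $D$ are exchanged, a single point of $U\smallsetminus T$ destroys dense solvability.

**Theorem 5.5.** *Suppose that $\mathcal X$ is reflexive. The following are equivalent:*

(i) $T=U$.

(ii) *For every nonempty bounded closed set $C\subset U$, the points $x\in U$ for which $D(x,\cdot)$ attains its minimum on $C$ are dense in $U$.*

*Proof.* We use the identity

$$D(x,c)=f(x)+f^*(\nabla f(c))-\langle x,\nabla f(c)\rangle.\tag{5.4}$$

(i)$\Rightarrow$(ii): Suppose that $c_n\in C$ and $\nabla f(c_n)\to x^*$. Along a subsequence $c_n\rightharpoonup c$, and then $x^*\in\partial f(c)$. So $c\in U$ and $x^*=\nabla f(c)$. By (2.3), $D(c_n,c)\to0$, whence $c_n\to c\in C$. Thus $\nabla f(C)$ is closed.

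For $x\in U$, the function $f^*-\langle x,\cdot\rangle$ grows at least linearly, because $f$ is bounded near $x$. Apply Theorem 2.6 on $\mathcal X^*$ to $f^*+\iota_{\nabla f(C)}-\langle x,\cdot\rangle$, and use (5.4).

(ii)$\Rightarrow$(i): Suppose that $c\in U\smallsetminus T$. There are $\delta>0$, points $z_n$, and unit functionals $u_n^*$ with $D(z_n,c)\to0$ and $\langle z_n-c,u_n^*\rangle\ge2\delta$. Put $t_n=D(z_n,c)/\delta>0$ and $x_n^*=\nabla f(c)+t_nu_n^*$. Discarding finitely many terms, we have $x_n^*\in\Omega$. By reflexivity $f-x_n^*$ has a minimizer $c_n\in U$, and $(c_n)$ is bounded by Lemma 2.2.

Since $f^*=-m_{\mathcal X}$ is continuous on $\Omega$, (5.4) gives $D(x,c_n)\to D(x,c)$ for every $x\in U$. The inequality $f^*(x_n^*)\ge\langle z_n,x_n^*\rangle-f(z_n)$ gives

$$D(x,c_n)-D(x,c)\ge t_n\langle z_n-x,u_n^*\rangle-D(z_n,c)\ge t_n(\delta-\|x-c\|).\tag{5.5}$$

Taking $x=c_n$ shows that $\|c_n-c\|\ge\delta$. A strong cluster point of $(c_n)$ would minimize $f-\nabla f(c)$ and so equal $c$. Hence there is none, and $C=\{c_n\mid n\in\mathbb N\}$ is closed. By (5.5), $D(x,\cdot)$ does not attain its infimum on $C$ for any $x\in U$ with $\|x-c\|<\delta$. $\square$

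## References

[1] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math., 3 (2001), 615–647.

[2] H. H. Bauschke and P. L. Combettes, *Construction of best Bregman approximations in reflexive Banach spaces*, Proc. Amer. Math. Soc., 131 (2003), 3757–3766.

[3] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, *Bregman distances and Chebyshev sets*, J. Approx. Theory, 159 (2009), 3–25.

[4] J. M. Borwein and S. Fitzpatrick, *Existence of nearest points in Banach spaces*, Canad. J. Math., 41 (1989), 702–720.

[5] J. M. Borwein and O. Giladi, *Nearest points and delta convex functions in Banach spaces*, arXiv:1510.04471, 2015.

[6] D. Butnariu and A. N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, 2000.

[7] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

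[8] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Amer. Math. Soc., Providence, RI, 1977.

[9] R. E. Huff and P. D. Morris, *Geometric characterizations of the Radon–Nikodym property in Banach spaces*, Studia Math., 56 (1976), 157–164.

[10] S. V. Konjagin, *Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces*, Dokl. Akad. Nauk SSSR, 251 (1980), 276–280.

[11] K. S. Lau, *Almost Chebyshev subsets in reflexive Banach spaces*, Indiana Univ. Math. J., 27 (1978), 791–795.

[12] C. Li, W. Song, and J.-C. Yao, *The Bregman distance, approximate compactness and convexity of Chebyshev sets in Banach spaces*, J. Approx. Theory, 162 (2010), 1128–1149.

[13] B.-L. Lin, P.-K. Lin, and S. L. Troyanski, *Characterizations of denting points*, Proc. Amer. Math. Soc., 102 (1988), 526–528.

[14] J. Lindenstrauss and R. R. Phelps, *Extreme point properties of convex bodies in reflexive Banach spaces*, Israel J. Math., 6 (1968), 39–48.

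[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math., Vol. 1364, Springer-Verlag, Berlin, 1993.

[16] E. Resmerita, *On total convexity, Bregman projections and stability in Banach spaces*, J. Convex Anal., 11 (2004), 1–16.

[17] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), 171–176.
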